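\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,booktabs,algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{One Secure Sum per Iteration Asymptotically Matches Plaintext Byzantine Resilience for Bounded, Committed Updates}
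\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Secure aggregation gives a federated learning server a sum of local updates while hiding the summands. Defenses against Byzantine users compare the summands, so their secure versions compute pairwise distances or other nonlinear functions on secret shares. This paper shows that, in the long run, these comparisons are unnecessary. We assume that the Byzantine users are a fixed minority, that updates are verified to have bounded norm, and that they are secret shared before the server announces which sum it wants. We present one-sum resilient aggregation (OSRA), in which the server opens a single signed sum of at least half of the $N$ updates per iteration. Consider any guarantee that bounds the squared bias of the aggregate by a convex Lipschitz function of the Gram matrix of the updates. If the model dimension is at least $N$, OSRA attains this guarantee, in expectation and on average over a long run, whenever a server that reads every update can. No constant factor is lost, and the updates may change adversarially at every iteration. The general construction needs exponential server time. For variance and spectral guarantees we give polynomial-time versions with a slower rate. We also prove convergence to a heterogeneity-dependent error floor on non-i.i.d.\ data. Finally, we show that the equivalence fails if the sum is announced in advance, and that without the norm check exponentially many iterations are needed.
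\end{abstract}

\section{Introduction}\label{sec:intro}

Federated learning trains a model on data that stays with its users. At each iteration the users compute local updates, and a server combines them into a step of the global model. Secure aggregation \cite{bonawitz} protects the users by revealing only a sum of the updates. Robust aggregation \cite{krum,yin} protects the model from Byzantine users by comparing the updates and discounting the outliers. A sum appears to leave nothing to compare, and reconciling the two protections is a basic problem of the area \cite[Sec.~5.3]{kairouz}.

So, G\"uler and Avestimehr \cite{brea} gave the first single-server framework for this problem, BREA. Its $N$ users secret share their updates and compute all pairwise distances on the shares. The server reconstructs the distances, selects users by multi-Krum, and opens the sum of the selected updates. The distance phase costs each user $O(dN^2)$ operations in model dimension $d$, doubles the degree of the sharing, and discloses the geometry of the updates at every iteration. Later protocols lower its cost or change the rule, but they still compare updates cryptographically. We ask instead: \emph{``How much Byzantine resilience must a server give up if all it sees in an iteration is one large sum?''}

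In this paper, we show that asymptotically it gives up none. Our framework, OSRA, keeps one feature of BREA, namely that updates are committed before the server chooses what to open. It replaces the distance phase by a check that each update has norm at most $L$. In a random half of the iterations, the server opens the sum of a selected set and updates the model. In the other half, it opens a randomly signed sum. The squared length of this sum yields an unbiased estimate of the whole Gram matrix of the updates. The estimate is very noisy, and it concerns updates that will never be used again. It is nevertheless enough to learn how to weight the users. The server never needs a sum that is free of Byzantine updates.

In our theoretical analysis, the Byzantine set is fixed and has size $A<N/2$, the server follows the protocol, and sharing and validation are treated as ideal. The error is the expected squared bias of the aggregate, averaged over $J$ iterations. We prove the following.
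\begin{enumerate}
\item \emph{Equivalence} (Theorem~\ref{thm:main}). Let $d\ge N$. If a server that reads all updates can attain an error bound that is convex and Lipschitz in the Gram matrix, then OSRA attains the same bound up to an additive term that decays as $1/\sqrt J$. For example, it attains $\frac{2A}{N-2A}\big(\sigma^2+O(L^2\sqrt{N/J})\big)$, where $\sigma^2$ bounds the spectral norm of the covariance of the honest updates. This gives a convergence bound for smooth costs on non-i.i.d.\ data. The server in this theorem keeps $\binom NA$ weights.
\item \emph{Polynomial time} (Theorem~\ref{thm:poly}). Any rule with error at most $\kappa$ times the honest variance can be converted, as a black box, into a one-sum protocol with the same $\kappa$. A second protocol attains a spectral guarantee for every $A<N/2$. For fixed $\kappa$ and $A/N$, the additive term is $O(L^2N/\sqrt J)$.
\item \emph{Multi-round privacy} (Theorem~\ref{thm:multi}). Suppose the server instead opens one weighted sum and one scalar per iteration. With high probability, no nonzero linear combination of the weight vectors of the entire run is then supported on $N/10$ or fewer users. For fixed $\kappa$ and $A/N$, the price can be made as small as an additional error $O(L^2/\sqrt N)$.
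\item \emph{Converse} (Theorem~\ref{thm:converse}). If the sum is announced before the updates are committed, every one-sum protocol has error $\Omega(A^2L^2/N^2)$ forever, even with identical honest updates. Without validation, $\Omega(2^A)$ iterations are needed. For fixed $A/N$, protocols that average a selected set need $\Omega(N)$ iterations to come within a small constant multiple of $L^2$ of a spectral guarantee, which matches item 1.
\end{enumerate}

Finally, we note the limits of these results. They concern averages over time, and do not protect an individual iteration. Half of the iterations of the basic protocol do not move the model. We remove the quadratic distance computation, but not the all-to-all exchange of shares. The constants are not optimized, and we report no experiments.

\section{Related Work}

In the plaintext setting, a rule is usually judged by its squared distance from the honest mean, relative to the variance \cite{nnm} or the spectral norm of the covariance \cite{trilemma,caf} of the honest updates. The polynomial-time filter of \cite{caf} has spectral coefficient $6A(N-A)/(N-2A)^2$. On heterogeneous data, an error of order $A/N$ times the heterogeneity is unavoidable \cite{bucketing,trilemma}. The use of past iterations against a fixed Byzantine set appears in \cite{alistarh,history}. All these methods read the individual updates.

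One line of secure protocols evaluates a robust rule on secret shares. It includes BREA, its coded refinement \cite{byzsecagg}, a protocol based on trust scores \cite{byitfl}, and one for heterogeneous data \cite{egger}. General multiparty computation \cite{bgw} can evaluate any rule and reveal only its output, at the cost of nonlinear computation on the joint inputs. RADAR \cite{radar} filters on random projections of the individual updates. Like OSRA, it draws its randomness after submission.

A second line, the closest to ours, uses only sums. The protocols of \cite{share,zhu} apply a robust rule to the sums of many groups, and FedGT \cite{fedgt} applies group testing to them. They rely on groups that contain no attacker, so the groups must be small when $A/N$ is constant. RFA \cite{rfa} approximates the geometric median with several adaptively weighted sums per iteration. Pej\'o and Bicz\'ok \cite{pejo} observe experimentally that the quality of participants can be inferred from the aggregates of many rounds. Secure aggregation with validated inputs \cite{eiffel,rofl,acorn} opens one sum and limits the squared error to $O(A^2L^2/N^2)$, a bound that does not improve when the honest updates agree. To our knowledge, no earlier protocol with one large sum per iteration has an error bound proportional to the honest variance.

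Our analysis uses several known ideas. The minimax step is a form of Blackwell approachability \cite{blackwell}, close to the formulation in \cite{lee}, and we use Catoni's function \cite{catoni} for the weights. Estimating a matrix from one random quadratic form is familiar from bandit principal component analysis \cite{banditpca}. The black-box construction combines response-based approachability \cite{bernstein} with the computation of fixed points by no-regret learning \cite{hazankale}. The spectral construction uses a sum-of-squares relaxation in the manner of \cite{hopkinsli,kss}.

Section~\ref{sec:background} gives background, and Section~\ref{sec:problem} states the problem. We describe OSRA in Section~\ref{sec:framework} and analyze it in Section~\ref{sec:analysis}. Section~\ref{sec:converse} contains the converse results, and Section~\ref{sec:conclusion} concludes. We write $[N]=\{1,\dots,N\}$ and $\mathbf 1_{\cS}$ for the indicator vector of a set $\cS$. The norm $\|\cdot\|$ is Euclidean. Matrices carry the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_F$.

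\section{Background}\label{sec:background}

A server and $N$ users train a model $\bw\in\R^d$. Let $1\le A<N/2$, and put
\[
n=N-A,\qquad n_0=N-2A .
\]
An unknown set $\cH$ of $n$ users is honest throughout training, and the users in $\cB=[N]\setminus\cH$ may behave arbitrarily. Sums and quantifiers over $\cH$ range over all $n$-subsets of $[N]$. The goal is to minimize $C=\frac1n\sum_{i\in\cH}C_i$, where $C_i$ is the cost of user $i$.

At iteration $t\in[J]$, user $i$ submits an update $\bx_i^{(t)}\in\R^d$. The server forms an aggregate $\by^{(t)}$ and sets $\bw^{(t+1)}=\bw^{(t)}-\gamma\by^{(t)}$. We omit $t$ when it is clear. Let $X$ be the $d\times N$ matrix with columns $\bx_i$, and let $G=X^\top X$ be its Gram matrix. The honest mean is $\bmu_\cH=X\bu_\cH$, where $\bu_\cH=\mathbf 1_\cH/n$.

The variance of the honest updates and the spectral norm of their covariance are, respectively,
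\begin{align}
v_\cH(G)&=\bu_\cH^\top\diag(G)-\bu_\cH^\top G\bu_\cH,\\
\sigma^2_\cH(G)&=\tfrac1n\max\{\mathbf a^\top G\mathbf a:\ \|\mathbf a\|=1,\ \mathbf 1^\top\mathbf a=0,\ \operatorname{supp}\mathbf a\subseteq\cH\}.\label{eq:sigma}
\end{align}
Here $\diag(G)$ is the vector of diagonal entries. For Gram matrices $\sigma_\cH^2\le v_\cH$, and the two can differ by a factor $\min\{d,n-1\}$. A rule $F$ is called \emph{$(A,\kappa)$-robust} \cite{nnm} if $\|F(X)-\bmu_\cH\|^2\le\kappa\,v_\cH(G)$ for all $X$ and all $\cH$.

\section{Problem Formulation}\label{sec:problem}

Let $\cF_t$ denote everything that happens before the updates of iteration $t$ are produced. An adversary who knows $\cF_t$ chooses all updates, including the honest ones, subject only to $\|\bx_i^{(t)}\|\le L$. This covers non-i.i.d.\ data, momentum and multiple local steps. The coins that the server draws in iteration $t$ are independent of $(\cF_t,X^{(t)})$. We evaluate a protocol by the following criteria.
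\begin{itemize}
\item \emph{Robustness against Byzantine users:} The resilience notion of \cite{krum,brea} constrains the expectation of the aggregate, and so does ours. The error of iteration $t$ is the squared bias
\begin{equation}
b^{(t)}=\big\|\E[\by^{(t)}\mid\cF_t,X^{(t)}]-\bmu^{(t)}_\cH\big\|^2 .
\end{equation}
\item \emph{Privacy of local updates:} In a \emph{one-sum protocol}, the server draws in each iteration a vector $\bc\in\{-1,0,1\}^N$ with at least $N/2$ nonzero entries. It learns only $X\bc$, even with the help of $T$ users, and outputs an aggregate of norm at most $2L$. In a \emph{plaintext protocol}, the server reads $X$ and is unrestricted. Both kinds may use memory and randomness.
\item \emph{Tolerance to user dropouts:} Up to $D$ users may drop in each iteration after sharing their updates. A user who fails to share is counted in $\cB$.
\end{itemize}

\begin{definition}[Guarantee]\label{def:guarantee}
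A guarantee with modulus $\Lambda$ is a family $\phi=(\phi_\cH)$ of convex functions on symmetric $N\times N$ matrices such that $|\phi_\cH(0)|\le\Lambda L^2$ and $|\phi_\cH(G)-\phi_\cH(G')|\le\frac{\Lambda}{N}\|G-G'\|_F$. A protocol, which may depend on $J$, attains $\phi$ with excess $\delta_J$ if, for every $\cH$ and every adversary,
\[
\frac1J\sum_{t=1}^J\E\big[b^{(t)}-\phi_\cH(G^{(t)})\big]\le\delta_J .
\]
It attains $\phi$ if this holds with $\delta_J\to0$.
\end{definition}

The spectral guarantee $\kappa\sigma_\cH^2$ has modulus $2\kappa$. The variance guarantee $\kappa v_\cH$ has modulus $\kappa\sqrt{2N}$. The diameter guarantee $\kappa\max_{i,j\in\cH}\|\bx_i-\bx_j\|^2$ has modulus $2\kappa N$.

We will use the compact convex sets
\[
\cG=\{G\succeq0:\ G_{ii}\le L^2\ \text{for all } i\},\qquad
\cP=\{\bp\in\R^N:\ 0\le p_i\le 1/n,\ \mathbf 1^\top\bp=1\}.
\]
Every $G\in\cG$ satisfies $\|G\|_F\le NL^2$, and $\cP$ contains every $\bu_\cH$. The error of a weight vector $\bp$ is
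\[
e_\cH(\bp,G)=(\bp-\bu_\cH)^\top G(\bp-\bu_\cH),
\]
which equals $\|X\bp-\bmu_\cH\|^2$ when $G=X^\top X$. We call $\phi$ \emph{feasible} if for every $G\in\cG$ there is $\bp\in\cP$ with $e_\cH(\bp,G)\le\phi_\cH(G)$ for all $\cH$. In this definition the weights depend on $G$. A one-sum server must choose its weights first, and the adversary then chooses $G$.

\section{The OSRA Framework}\label{sec:framework}

Fix a feasible guarantee $\phi$ with modulus $\Lambda$. An iteration of OSRA has four phases.

\subsection{Choice of the Weights}

The server keeps a score $W_\cH^{(t)}>0$ for each candidate honest set, initially $1$. Let $\pi^{(t)}$ be the distribution proportional to these scores. Let $\mathcal L_\cH$ be the compact convex set of affine functions $\ell(G)=\alpha+\langle M,G\rangle$, with $M$ symmetric, such that
\begin{equation}\label{eq:L}
|\alpha|\le3\Lambda L^2,\qquad \|M\|_F\le\Lambda/N,\qquad \ell\le\phi_\cH\ \text{on }\cG .
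\end{equation}
The server chooses $\bp^{(t)}\in\cP$ and $\ell_\cH^{(t)}\in\mathcal L_\cH$ so that the affine functions $g_\cH^{(t)}(G)=e_\cH(\bp^{(t)},G)-\ell^{(t)}_\cH(G)$ satisfy
\begin{equation}\label{eq:safe}
\sum_\cH\pi^{(t)}_\cH\, g^{(t)}_\cH(G)\le0\qquad\text{for all }G\in\cG .
\end{equation}
Lemma~\ref{lem:minimax} shows that this is possible. Thus the guarantee holds on average over $\pi^{(t)}$, whatever updates arrive.

\subsection{Commitment and Validation}\label{sec:commit}

As in \cite{brea}, each user rounds its update without bias to a multiple of $1/q$ in each coordinate, and $\bx_i$ denotes the rounded vector. The user embeds $q\bx_i$ in a prime field of size greater than $\max\{N,2NqL\}$. It shares this vector by a random polynomial $f_i$ of degree at most $T$ with $f_i(0)=q\bx_i$. User $j$ receives $f_i(\theta_j)$, where the $\theta_j$ are distinct and nonzero. Each user also proves that its shares are consistent and that $\|\bx_i\|\le L$ over the reals. An update that fails is replaced by zero.

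We treat this phase as ideal: it produces correct random sharings of vectors of norm at most $L$, and discloses nothing beyond each user's own shares. The standard tools for it are verifiable secret sharing with hiding commitments \cite{pedersen} and zero-knowledge proofs of norm bounds \cite{eiffel,rofl,acorn}. Each proof concerns one user's own update. Our upper bounds hold for arbitrary real updates, so they do not depend on the grid.

\subsection{Opening a Single Sum}

Only now does the server toss a fair coin.

On heads, it \emph{selects}. It draws a set $\cS$ of exactly $n$ users with $\mathbb P[i\in\cS]=np_i^{(t)}$ and pairwise nonpositively correlated memberships. Dependent rounding \cite{srinivasan} produces such a set. The server puts $\bc=\mathbf 1_\cS$.

On tails, it \emph{probes}. It draws a uniform set $\cR$ of $m=\lceil N/2\rceil$ users. It lets $s_i$ be independent uniform signs for $i\in\cR$ and $s_i=0$ otherwise, and puts $\bc=\bs$.

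In both cases the server announces $\bc$, and user $j$ returns $\sum_ic_if_i(\theta_j)$. The server recovers $X\bc$ by Reed--Solomon decoding. Since the other users hold its shares, a user cannot change or withdraw its update after seeing $\bc$.

\subsection{Updating the Model and the Scores}

Let $\rho_1=m/N$ and $\rho_2=\frac{m(m-1)}{N(N-1)}$. For a probe $\bs$, define
\begin{equation}\label{eq:est}
\widehat G=\|X\bs\|^2\,Y,\qquad Y_{ij}=\frac{s_is_j}{2\rho_2}\ \ (i\ne j),\qquad Y_{ii}=\frac{s_i^2-\rho_2/\rho_1}{\rho_1-\rho_2}.
\end{equation}
After a selection, the server sets $\by^{(t)}=\frac2nX\mathbf 1_\cS$ and $\widetilde G^{(t)}=0$. After a probe, it sets $\by^{(t)}=\mathbf 0$ and $\widetilde G^{(t)}=2\widehat G$. The conditional mean of $\by^{(t)}$ is $X^{(t)}\bp^{(t)}$, so
\begin{equation}\label{eq:bias}
b^{(t)}=e_\cH(\bp^{(t)},G^{(t)}).
\end{equation}
Finally, with $\psi(x)=1+x+x^2/2>0$, the server updates the scores by
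\begin{equation}\label{eq:scores}
W_\cH^{(t+1)}=W_\cH^{(t)}\,\psi\big(\eta\, g_\cH^{(t)}(\widetilde G^{(t)})\big),\qquad
\eta=\frac1V\sqrt{\frac{\ln\binom NA}{J}},\qquad V=110L^2\Big(\Lambda+\frac{8A}N\Big).
\end{equation}
A candidate set thus gains influence when its guarantee appears to be violated. Algorithm~\ref{alg} summarizes the framework.

\begin{algorithm}[t]
\caption{One-Sum Resilient Aggregation (OSRA)}\label{alg}
\begin{algorithmic}[1]
\FOR{iteration $t=1,\dots,J$}
\STATE Server broadcasts $\bw^{(t)}$ and chooses $\bp^{(t)}$ and $(\ell^{(t)}_\cH)$ satisfying \eqref{eq:safe}.
\STATE Each user secret shares its update and proves that its norm is at most $L$.
\STATE Server announces a selection $\bc=\mathbf 1_\cS$ or a probe $\bc=\bs$, each with probability $1/2$.
\STATE Users return their shares of $X\bc$, and the server decodes this sum.
\STATE Server sets $\bw^{(t+1)}=\bw^{(t)}-\gamma\by^{(t)}$ and updates the scores by \eqref{eq:scores}.
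\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:analysis}

We first show that one probe estimates every linear function of the Gram matrix.

\begin{lemma}\label{lem:est}
For every $X$ with columns of norm at most $L$ and every symmetric $M$, the estimator \eqref{eq:est} satisfies
\[
\E\widehat G=G,\qquad \E\langle M,\widehat G\rangle^2\le(75NL^2)^2\|M\|_F^2 .
\]
\end{lemma}

\begin{proof}
(Unbiasedness) Let $Z=\|X\bs\|^2=\bs^\top G\bs$. For $i\neq j$, averaging over the signs and then over $\cR$ gives $\E[Zs_is_j]=2\rho_2G_{ij}$. Also $\E[Z\mid\cR]=\sum_jG_{jj}s_j^2$. The expectation $\E[s_j^2(s_i^2-\rho_2/\rho_1)]$ is $0$ for $j\ne i$ and $\rho_1-\rho_2$ for $j=i$. Hence $\E\widehat G=G$.

(Bounded variance) Write $|U|_r=(\E|U|^r)^{1/r}$, and assume $\|M\|_F=1$. Since $N\ge3$, we have
\[
m\le\tfrac23N,\qquad \rho_2\ge\tfrac16,\qquad \rho_1-\rho_2\ge\tfrac14,\qquad 0\le\rho_1-\rho_2/\rho_1\le\tfrac1N .
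\]
Bonami's inequality \cite[Ch.~9]{odonnell} states that $|U|_4\le3|U|_2$ for a polynomial $U$ of degree at most two in independent uniform signs. We apply it conditionally on $\cR$. First,
\[
\E[Z^2\mid\cR]=\Big(\sum_{i\in\cR}G_{ii}\Big)^2+2\sum_{i\ne j\in\cR}G_{ij}^2\le3m^2L^4,
\]
so $|Z|_4\le2\sqrt3NL^2$. Second, the off-diagonal part of $\langle M,Y\rangle$ has conditional second moment at most $2/(2\rho_2)^2\le18$. Its $4$-norm is therefore at most $3\sqrt{18}<13$.

Put $z_i=M_{ii}-\operatorname{tr}(M)/N$, so that $\sum_iz_i=0$ and $\sum_iz_i^2\le1$. The diagonal part of $\langle M,Y\rangle$ equals
\[
\frac1{\rho_1-\rho_2}\Big(\sum_{i\in\cR}z_i+\big(\rho_1-\rho_2/\rho_1\big)\operatorname{tr}M\Big).
\]
The expectation of a convex function of a sample sum is at most as large without replacement as with replacement \cite[Thm.~4]{hoeffding}. Hence $\E(\sum_{i\in\cR}z_i)^4\le\sum_iz_i^4+3(\sum_iz_i^2)^2\le4$. Since $|\operatorname{tr}M|\le\sqrt N$, the diagonal part has $4$-norm at most $4(\sqrt2+1/\sqrt3)<8$. By Cauchy--Schwarz,
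$|\langle M,\widehat G\rangle|_2\le|Z|_4\,|\langle M,Y\rangle|_4\le42\sqrt3NL^2<75NL^2$.
\end{proof}

The next lemma reverses the order of play between the server and the adversary.

\begin{lemma}\label{lem:minimax}
(i) If $d\ge N$ and some plaintext protocol attains $\phi$, then $\phi$ is feasible. (ii) If $\phi$ is feasible, then \eqref{eq:safe} has a solution for every distribution $\pi^{(t)}$.
\end{lemma}

\begin{proof}
(i) Given $G\in\cG$, choose $X\in\R^{d\times N}$ with $X^\top X=G$, and submit $X$ at every iteration. The law of this run does not depend on which set is called honest. By Jensen's inequality, $\mathbf z_J=\frac1J\sum_t\E\by^{(t)}$ satisfies
\[
\|\mathbf z_J-X\bu_\cH\|^2\le\phi_\cH(G)+\delta_J\qquad\text{for all }\cH .
\]
Let $X\bp_J$, with $\bp_J\in\cP$, be the projection of $\mathbf z_J$ onto the convex set $X\cP$. Projection does not increase the distance to any $X\bu_\cH$. Any limit point of $(\bp_J)$ therefore has the required property.

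(ii) The function $\sum_\cH\pi^{(t)}_\cH[e_\cH(\bp,G)-\ell_\cH(G)]$ is continuous, convex in $(\bp,(\ell_\cH))\in\cP\times\prod_\cH\mathcal L_\cH$, and affine in $G\in\cG$. Both domains are compact and convex. By the minimax theorem, it suffices to make the function nonpositive for each fixed $G$.

Take $\bp$ from the definition of feasibility, and let $\ell_\cH$ be a supporting affine function of $\phi_\cH$ at $G$. Its slope $M$ has $\|M\|_F\le\Lambda/N$. Its intercept $\phi_\cH(G)-\langle M,G\rangle$ is at most $3\Lambda L^2$ in absolute value. So $\ell_\cH\in\mathcal L_\cH$, and every term of the sum is nonpositive.
\end{proof}

For the convergence analysis we need a concrete feasible guarantee.

\begin{lemma}\label{lem:spectral}
The guarantee $\kappa\sigma_\cH^2$ is feasible for $\kappa=2A/n_0$, and is not feasible for $\kappa<A/n_0$.
\end{lemma}

\begin{proof}
Fix $G=X^\top X\in\cG$. For two candidates $\cH,\cH'$, the set $\mathcal I=\cH\cap\cH'$ has at least $n_0$ elements. The vector $\mathbf 1_{\mathcal I}/|\mathcal I|-\bu_\cH$ is supported on $\cH$, sums to zero, and has squared norm $1/|\mathcal I|-1/n$. By \eqref{eq:sigma}, the mean over $\mathcal I$ is within squared distance $\frac A{n_0}\sigma_\cH^2$ of $\bmu_\cH$. The same holds for $\cH'$, so $\|\bmu_\cH-\bmu_{\cH'}\|^2\le\frac{2A}{n_0}(\sigma_\cH^2+\sigma_{\cH'}^2)$.

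For any distribution $\pi$, take $\bp=\sum_\cH\pi_\cH\bu_\cH$. Then
\[
\sum_\cH\pi_\cH e_\cH(\bp,G)=\frac12\sum_{\cH,\cH'}\pi_\cH\pi_{\cH'}\|\bmu_\cH-\bmu_{\cH'}\|^2\le\frac{2A}{n_0}\sum_\cH\pi_\cH\sigma_\cH^2 .
\]
The minimax theorem in $(\bp,\pi)$ gives one $\bp$ that works for all $\cH$.

For the second claim, place $n_0$ scalar updates at $0$, $A$ at $L$, and $A$ at $-L$. Two candidate sets then have means $\pm AL/n$ and variance $An_0L^2/n^2$. Every point is at squared distance at least $A^2L^2/n^2$ from one of these means.
\end{proof}

We can now state the main result. Let $\overline G^{(t)}=\E[G^{(t)}\mid\cF_t]\in\cG$.

\begin{theorem}\label{thm:main}
Assume the model of Section~\ref{sec:problem}, the ideal phase of Section~\ref{sec:commit}, and $N\ge2A+D+T+1$. Then OSRA has the following properties.
\begin{itemize}
\item (Robustness) For every feasible guarantee $\phi$ with modulus $\Lambda$, every $\cH$ and every adversary,
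\begin{equation}\label{eq:main}
\frac1J\sum_{t=1}^J\E\big[b^{(t)}-\phi_\cH(\overline G^{(t)})\big]\le\delta_J:=220L^2\Big(\Lambda+\frac{8A}N\Big)\sqrt{\frac{\ln\binom NA}{J}} .
\end{equation}
In particular, OSRA attains $\phi$ with excess $\delta_J$.

\item (Equivalence) If $d\ge N$, a guarantee is attained by a one-sum protocol if and only if it is attained by a plaintext protocol.

\item (Convergence) Suppose that: 1) $\nabla C$ is $\beta$-Lipschitz and $C(\bw^{(1)})-\inf C\le C_0$; 2) given $\cF_t$, the honest updates are independent, have norm at most $L$, and have means $\nabla C_i(\bw^{(t)})$ and total variances at most $\nu^2$; 3) the empirical covariance of $(\nabla C_i(\bw))_{i\in\cH}$ has spectral norm at most $\zeta^2$ for all $\bw$. With $\phi_\cH=\frac{2A}{n_0}\sigma_\cH^2$ and $\gamma=\frac1L\sqrt{C_0/(\beta J)}$,
\begin{equation}\label{eq:conv}
\frac1J\sum_{t=1}^J\E\|\nabla C(\bw^{(t)})\|^2\le\frac{2A}{N-2A}\Big(\zeta^2+\frac{\nu^2}{n}+1320L^2\sqrt{\frac NJ}\Big)+4L\sqrt{\frac{\beta C_0}{J}} .
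\end{equation}

\item (Privacy) In each iteration, the shares held by any $T$ users, together with the prescribed replies to the server, can be simulated from $\bc$, $X\bc$, and the updates and randomness of those $T$ users.
\end{itemize}
\end{theorem}

\begin{remark}
The selected mean is close to its expectation. The covariance matrix $\Sigma$ of $\mathbf 1_\cS$ has zero row sums and nonpositive off-diagonal entries. Hence $\sum_{i,j}|\Sigma_{ij}|=2\operatorname{tr}\Sigma\le2\sum_i(1-np_i)=2A$. The conditional mean squared error of $\frac1nX\mathbf 1_\cS$ is therefore at most $b^{(t)}+2AL^2/n^2$.
\end{remark}

\begin{remark}
The privacy statement is the usual per-iteration one for secure aggregation. If the updates barely change for about $N$ iterations, sums with varying coefficients can be solved for the individual updates \cite{multi}. Theorem~\ref{thm:multi} addresses this attack.
\end{remark}

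\begin{proof}[Proof of Theorem~\ref{thm:main}]
(Robustness) The prescribed replies are evaluations of $\sum_ic_if_i$, which has degree at most $T$. They form a codeword of a Reed--Solomon code with distance $N-T\ge2A+D+1$. This code corrects $A$ errors and $D$ erasures. The field is large enough to exclude wrap-around, so the server obtains $X\bc$.

Write $\tilde g^{(t)}_\cH=g^{(t)}_\cH(\widetilde G^{(t)})$. For $\bp\in\cP$ we have $\|\bp-\bu_\cH\|_\infty\le1/n$ and $\|\bp-\bu_\cH\|_1\le2A/n$. Hence $\|\bp-\bu_\cH\|^2\le8A/N^2$, and the slope of $g^{(t)}_\cH$ has Frobenius norm at most $(\Lambda+8A/N)/N$. Both $g_\cH^{(t)}$ and $X^{(t)}$ are fixed before the server draws its coins. Lemma~\ref{lem:est}, \eqref{eq:L}, and $75\sqrt2+3<110$ give
\begin{equation}\label{eq:moments}
\E[\tilde g^{(t)}_\cH\mid\cF_t,X^{(t)}]=g^{(t)}_\cH(G^{(t)}),\qquad
\E[(\tilde g^{(t)}_\cH)^2\mid\cF_t,X^{(t)}]\le V^2 .
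\end{equation}
Let $W^{(t)}=\sum_\cH W_\cH^{(t)}$. Since $\ln x\le x-1$,
\[
\ln\frac{W^{(t+1)}}{W^{(t)}}\le\eta\sum_\cH\pi^{(t)}_\cH\tilde g^{(t)}_\cH+\frac{\eta^2}2\sum_\cH\pi_\cH^{(t)}(\tilde g^{(t)}_\cH)^2 .
\]
By \eqref{eq:safe} and \eqref{eq:moments}, it follows that $\E\ln W^{(J+1)}\le\ln\binom NA+J\eta^2V^2/2$.

In the other direction, $\psi(x)\psi(-x)=1+x^4/4\ge1$. So $\ln\psi(x)\ge-\ln\psi(-x)\ge x-x^2/2$ for all real $x$. For the honest set $\cH$, this gives
\[
\E\ln W^{(J+1)}\ge\E\ln W_\cH^{(J+1)}\ge\eta\sum_t\E g^{(t)}_\cH(G^{(t)})-J\eta^2V^2/2 .
\]
Combining the two bounds,
\[
\sum_t\E g^{(t)}_\cH(G^{(t)})\le\frac1\eta\ln\binom NA+J\eta V^2=J\delta_J .
\]
The function $\ell^{(t)}_\cH$ is affine and determined by $\cF_t$. Hence $\E\ell^{(t)}_\cH(G^{(t)})=\E\ell^{(t)}_\cH(\overline G^{(t)})\le\E\phi_\cH(\overline G^{(t)})$. Together with \eqref{eq:bias}, this proves \eqref{eq:main}. By Jensen's inequality, $\E\phi_\cH(\overline G^{(t)})\le\E\phi_\cH(G^{(t)})$.

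(Equivalence) A plaintext server can simulate a one-sum server. Conversely, a guarantee attained in plaintext is feasible by Lemma~\ref{lem:minimax}(i), and is then attained by OSRA.

(Convergence) The $\cH\times\cH$ block of $\overline G^{(t)}$ is the Gram matrix of the true local gradients plus a diagonal matrix with entries in $[0,\nu^2]$. Hence $\sigma^2_\cH(\overline G^{(t)})\le\zeta^2+\nu^2/n$. Write $\nabla_t=\nabla C(\bw^{(t)})$. Since $\E[\bmu_\cH^{(t)}\mid\cF_t]=\nabla_t$,
\[
\E\langle\nabla_t,\by^{(t)}\rangle=\E\|\nabla_t\|^2+\E\langle\nabla_t,X^{(t)}\bp^{(t)}-\bmu^{(t)}_\cH\rangle\ge\tfrac12\E\|\nabla_t\|^2-\tfrac12\E b^{(t)} .
\]
Also $\E\|\by^{(t)}\|^2\le2L^2$. Smoothness therefore gives
\[
\E C(\bw^{(t+1)})\le\E C(\bw^{(t)})-\tfrac\gamma2\E\|\nabla_t\|^2+\tfrac\gamma2\E b^{(t)}+\beta\gamma^2L^2 .
\]
Summing over $t$, the left side of \eqref{eq:conv} is at most $\frac1J\sum_t\E b^{(t)}+4L\sqrt{\beta C_0/J}$. Now apply Lemma~\ref{lem:spectral} and \eqref{eq:main}, using $\Lambda+8A/N\le12A/n_0$ and $\ln\binom NA\le N$.

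(Privacy) The values of a random sharing polynomial at $T$ nonzero points are uniform and independent of its secret. A simulator can thus sample the coalition's shares of all other updates. These give $T$ values of $\sum_ic_if_i$, and $qX\bc$ is its value at zero. The $T+1$ values determine the polynomial, and hence all replies.
\end{proof}

\subsection{Complexity Analysis}

\begin{table}[t]
\caption{Cost per iteration after the sharing and validation phase.}\label{tbl}
\centering
\begin{tabular}{lccc}
\toprule
 & User computation & Degree decoded & Opened to the server\\
\midrule
BREA \cite{brea} & $O(dN^2)$ & $2T$ & one sum and $\binom N2$ distances\\
OSRA (Theorems~\ref{thm:main}, \ref{thm:poly}) & $O(dN)$ & $T$ & one signed sum\\
OSRA with epochs (Theorem~\ref{thm:multi}) & $O(dN)$ & $2T$ & one weighted sum and one scalar\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Users:} Each user sends $O(dN)$ field elements as shares, as in BREA, and gives one proof of a norm bound. It then performs $O(dN)$ additions and uploads $d$ field elements. Table~\ref{tbl} compares this last stage with BREA.

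\noindent\textbf{Server:} The server decodes $d$ codewords and computes at most one norm. Its remaining work does not depend on $d$, but involves $\binom NA$ scores. We next remove this exponential cost for variance and spectral guarantees.

\subsection{The Generalized OSRA Framework}\label{sec:general}

We replace the scores by a \emph{learner} that runs for $K$ steps. On symmetric matrices we use the Hilbert norm
\[
\|G\|_\star^2=\|G\|_F^2/N^2+\|\diag(G)\|^2/N .
\]
On $\cG$ we have $\|G\|_\star\le\sqrt2L^2$. Applying Lemma~\ref{lem:est} to an orthonormal basis of the symmetric matrices, and to the diagonal unit matrices, gives
\begin{equation}\label{eq:star}
\E\|\widehat G\|_\star^2\le2(75NL^2)^2 .
\end{equation}

At step $k$, the learner chooses $\bp_k\in\cP$ and then receives a random symmetric matrix $\widetilde G_k$. We assume that its conditional mean $\overline G_k$ given the past lies in $\cG$, and that $\E\|\widetilde G_k\|_\star^2\le\Gamma^2$ for a known $\Gamma\ge\sqrt2L^2$. We call it a \emph{$(\phi,B)$-learner} if, under these assumptions and for all $\cH$,
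\begin{equation}\label{eq:learner}
\frac1K\sum_{k=1}^K\E\big[e_\cH(\bp_k,\overline G_k)-\phi_\cH(\overline G_k)\big]\le\frac{B\Gamma}{\sqrt K}.
\end{equation}

We use the standard bound for projected online gradient descent or ascent \cite{zinkevich}. On a compact convex set within distance $R$ of the starting point, with step size $\eta$ and linear functions with gradients $\mathbf g_k$, the regret is at most $R^2/(2\eta)+\frac\eta2\sum_k\|\mathbf g_k\|^2$. Below, polynomial time refers to real arithmetic, with matrix factorizations and polynomial-size convex quadratic and semidefinite programs regarded as solved exactly in polynomial time.

\begin{lemma}\label{lem:blackbox}
Given any $(A,\kappa)$-robust rule $F$ on $N$ vectors in $\R^N$, there is a $(\kappa v_\cH,\,40(1+\kappa))$-learner. Each step makes $K$ calls to $F$, all on inputs that the learner generates, and otherwise takes time polynomial in $N$ and $K$.
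\end{lemma}

\begin{proof}
For $G\in\cG$, factor $G=X^\top X$ and project $F(X)$ onto $X\cP$. This gives $\bp(G)\in\cP$ with $e_\cH(\bp(G),G)\le\kappa v_\cH(G)$ for all $\cH$. We can write $e_\cH(\bp,G)-\kappa v_\cH(G)=\langle\tau_\cH,\Phi_\bp(G)\rangle$, where
\begin{align*}
\Phi_\bp(G)&=\big(\bp^\top G\bp,\ \ G\bp/\sqrt N,\ \ G/N,\ \ \diag(G)/\sqrt N\big),\\
\tau_\cH&=\big(1,\ \ -2\sqrt N\bu_\cH,\ \ (1+\kappa)N\bu_\cH\bu_\cH^\top,\ \ -\kappa\sqrt N\bu_\cH\big).
\end{align*}
The map $\Phi_\bp$ is linear. Since $\|\bp\|^2\le2/N$ on $\cP$, we have $\|\Phi_\bp(G)\|\le3\|G\|_\star$ and $\|\tau_\cH\|\le4(1+\kappa)$.

The learner keeps a vector $\lambda_k$, with $\lambda_1=0$. At step $k$, it runs $K$ rounds of online gradient ascent on $\cG$ in the norm $\|\cdot\|_\star$, starting from $0$. When the iterate is $G_j^*$, it computes $\bp_j^*=\bp(G^*_j)$ and uses the function $G\mapsto\langle\lambda_k,\Phi_{\bp_j^*}(G)\rangle$. The gradients have norm at most $3\|\lambda_k\|$, and $R\le\Gamma$. The regret bound with the best step size gives
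\begin{equation}\label{eq:inner}
\frac1K\sum_{j=1}^K\big\langle\lambda_k,\Phi_{\bp_j^*}(G-G_j^*)\big\rangle\le\frac{3\Gamma\|\lambda_k\|}{\sqrt K}\qquad\text{for all }G\in\cG .
\end{equation}
The learner outputs $\bp_k=\frac1K\sum_j\bp_j^*$. On receiving $\widetilde G_k$, it sets
\[
\lambda_{k+1}=\lambda_k+\Delta_k,\qquad\Delta_k=\frac1K\sum_j\Phi_{\bp_j^*}(\widetilde G_k-G_j^*).
\]
We have $\E\|\Delta_k\|^2\le36\Gamma^2$. Taking $G=\overline G_k$ in \eqref{eq:inner},
\[
\E\|\lambda_{k+1}\|^2\le\E\|\lambda_k\|^2+6\Gamma\,\E\|\lambda_k\|/\sqrt K+36\Gamma^2 .
\]
Thus $U=\max_{k\le K+1}(\E\|\lambda_k\|^2)^{1/2}$ satisfies $U^2\le6\Gamma\sqrt K\,U+36\Gamma^2K$, so $U\le10\Gamma\sqrt K$.

Finally, $e_\cH(\cdot,\overline G_k)$ is convex, and $\langle\tau_\cH,\Phi_{\bp_j^*}(G_j^*)\rangle\le0$ for every $j$. Hence
\[
\E[e_\cH(\bp_k,\overline G_k)-\kappa v_\cH(\overline G_k)]\le\E\langle\tau_\cH,\Delta_k\rangle .
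\]
The sum over $k$ is at most $\E\langle\tau_\cH,\lambda_{K+1}\rangle\le40(1+\kappa)\Gamma\sqrt K$.
\end{proof}

This argument uses the linearity of $v_\cH$. For the spectral guarantee, we instead let a relaxed honest set play a zero-sum game against itself.

\begin{lemma}\label{lem:sos}
There is a $\big(\frac{4An}{n_0^2}\sigma_\cH^2,\ 320N^2/n_0^2\big)$-learner that solves one semidefinite program of size polynomial in $N$ per step.
\end{lemma}

\begin{proof}
(The relaxation) Consider linear functionals $\pE$ on polynomials of degree at most four in $h_1,\dots,h_N$. We require $\pE1=1$, and $\pE f^2\ge0$ for $\deg f\le2$. We also require $\pE$ to vanish on all multiples of $h_i^2-h_i$ and of $\sum_ih_i-n$ that have degree at most four.

The last condition expresses lower moments through the tensor $\omega_{ijab}=\pE[h_ih_jh_ah_b]$. For instance, $\pE[h_ih_a]=\omega_{ia}:=n^{-2}\sum_{j,b}\omega_{ijab}$. Both $h_ih_j$ and $1-h_ih_j$ equal their squares modulo the constraints, so $0\le\pE[h_ih_j]\le1$. Cauchy--Schwarz then gives $|\omega_{ijab}|\le1$. The tensors thus form a compact convex set $\Omega$ of diameter at most $2N^2$, described by a semidefinite constraint and linear equations. Evaluation at $\mathbf h=\mathbf 1_\cH$ gives a point $\omega_\cH\in\Omega$.

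(The game) Define the bilinear form
\[
\Psi_G(\omega,\omega')=\sum_{i,j,a,b}\omega_{ijab}\,\omega'_{ia}\,\Theta_{ijab},\qquad\Theta_{ijab}=G_{ia}-G_{ib}-G_{ja}+G_{jb}.
\]
The learner runs online gradient descent on $\Omega$. At the iterate $\omega_k$, with functional $\pE_k$, it outputs $\bp_k=\pE_k[\mathbf h]/n\in\cP$. It then uses the linear loss
\[
\omega\mapsto\Psi_{\widetilde G_k}(\omega,\omega_k)-\Psi_{\widetilde G_k}(\omega_k,\omega),
\]
which vanishes at $\omega_k$. Let $\Theta$ be formed from $\widetilde G_k$. The gradient of the first term has norm at most $\|\Theta\|$. By Cauchy--Schwarz, that of the second has norm at most $(N/n)^2\|\Theta\|\le4\|\Theta\|$. Moreover, $\|\Theta\|\le4N\|\widetilde G_k\|_F\le4N^2\|\widetilde G_k\|_\star$. With step size $1/(10\Gamma\sqrt K)$, the expected regret against $\omega_\cH$ satisfies
\begin{equation}\label{eq:selfplay}
\sum_k\E\big[\Psi_{\overline G_k}(\omega_k,\omega_\cH)-\Psi_{\overline G_k}(\omega_\cH,\omega_k)\big]\le40N^4\Gamma\sqrt K .
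\end{equation}
Here we used that $\Psi_G$ is linear in $G$ and that $\omega_k$ is determined by the past.

(From the game to the error) Fix $k$, write $\pE=\pE_k$, and factor $\overline G_k=X^\top X$. Then $\Theta_{ijab}=\langle\bx_i-\bx_j,\bx_a-\bx_b\rangle$ for $G=\overline G_k$. Define the affine polynomials
\[
\mathbf z=\sum_{i\in\cH}h_i(\bx_i-\bmu_\cH),\qquad r=\sum_{i\in\cH}h_i,\qquad\mathbf e=X\mathbf h/n-\bmu_\cH .
\]
Using $\sum_jh_j=n$,
\begin{align*}
\Psi_{\overline G_k}(\omega_k,\omega_\cH)&=\pE\Big\|\sum_{i\in\cH}\sum_{j\in[N]}h_ih_j(\bx_i-\bx_j)\Big\|^2=n^2\,\pE\|\mathbf z-r\mathbf e\|^2,\\
\Psi_{\overline G_k}(\omega_\cH,\omega_k)&=\pE\Big\|\sum_{i\in\cH}\sum_{j\in\cH}h_i(\bx_i-\bx_j)\Big\|^2=n^2\,\pE\|\mathbf z\|^2 .
\end{align*}
We have $\mathbf z=-\sum_{i\in\cH}(1-h_i)(\bx_i-\bmu_\cH)$. Hence $n\sigma_\cH^2\sum_{i\in\cH}(1-h_i)^2-\|\mathbf z\|^2$ is a positive semidefinite quadratic form in the $1-h_i$, and so a sum of squares. It follows that
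\[
\pE\|\mathbf z\|^2\le n\sigma_\cH^2\sum_{i\in\cH}\pE[1-h_i]=n\sigma_\cH^2\sum_{j\notin\cH}\pE h_j\le An\sigma_\cH^2 .
\]
Modulo the constraints, $r-n_0=\sum_{j\notin\cH}(1-h_j)^2$. Therefore $(r^2-n_0^2)\|\mathbf e\|^2=[(r-n_0)^2+2n_0(r-n_0)]\|\mathbf e\|^2$ is a sum of squares of degree four modulo the constraints. Since $e_\cH(\bp_k,\overline G_k)=\|\pE\mathbf e\|^2\le\pE\|\mathbf e\|^2$, we obtain
\begin{align*}
n_0^2\,e_\cH(\bp_k,\overline G_k)&\le\pE\|r\mathbf e\|^2\le2\pE\|\mathbf z-r\mathbf e\|^2+2\pE\|\mathbf z\|^2\\
&\le4An\sigma_\cH^2(\overline G_k)+\frac2{n^2}\big[\Psi_{\overline G_k}(\omega_k,\omega_\cH)-\Psi_{\overline G_k}(\omega_\cH,\omega_k)\big].
\end{align*}
Sum over $k$, apply \eqref{eq:selfplay}, and use $n>N/2$.
\end{proof}

\begin{theorem}\label{thm:poly}
Under the standing assumptions of Theorem~\ref{thm:main}, let $(\phi,B)$ be given by Lemma~\ref{lem:blackbox} or Lemma~\ref{lem:sos}. There is a one-sum protocol that attains $\phi$ with excess $150BNL^2/\sqrt J$. Its server runs in time polynomial in $N$, $d$ and $J$, with oracle access to $F$ in the first case.
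\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg} with the weights of the learner, taking $K=J$ and $\widetilde G_t=\widetilde G^{(t)}$. By \eqref{eq:star}, we may take $\Gamma=150NL^2$. The claim follows from \eqref{eq:bias}, \eqref{eq:learner}, and Jensen's inequality.
\end{proof}

For fixed $\kappa$ and $A/N$, the constant $B$ does not grow with $N$. The weights can therefore be changed fewer than $N$ times, which limits linear attacks across iterations.

Divide the run into $K$ epochs of equal length, and fix an integer $Q\ge1$. At the start of epoch $k$, the server obtains $\bp_k$ from the learner and sets
\[
c_{k,i}=\lfloor Qnp_{k,i}\rfloor+\xi_{k,i},
\]
where the $\xi_{k,i}$ are independent fair bits. In each iteration of the epoch, it opens $X\bc_k$ and puts $\by^{(t)}=X\bc_k/(Qn)$.

After the commitments of each iteration, it also draws a probe $\bs$, but opens only the scalar $\|X\bs\|^2$. For this, each user computes the squared norm of its share of $X\bs$ and adds a share of a random degree-$2T$ sharing of zero, as in \cite{bgw}. We include that sharing in the ideal phase and enlarge the field to avoid wrap-around. The matrix $\widetilde G_k$ is the average of the estimates \eqref{eq:est} over the epoch.

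\begin{theorem}\label{thm:multi}
Let $N\ge2A+D+2T+1$, let $K\le N/4$ divide $J$, and let $(\phi,B)$ be as in Theorem~\ref{thm:poly}. The protocol with epochs satisfies
\[
\frac1J\sum_{t=1}^J\E\big[\|\by^{(t)}-\bmu_\cH^{(t)}\|^2-\phi_\cH(G^{(t)})\big]\le\sqrt2BL^2\Big(\frac1{\sqrt K}+\frac{75N}{\sqrt J}\Big)+\frac{12L^2}Q .
\]
With probability at least $1-K2^{-N/6}$, every nonzero vector in the real span of $\bc_1,\dots,\bc_K$ has more than $N/10$ nonzero entries.
\end{theorem}

\begin{remark}
The second statement is the weaker of the two notions of multi-round privacy in \cite{multi}, and is the notion used in \cite{fedgt}. It concerns linear combinations of the opened sums. It does not cover the scalars, each of which is one linear function of that iteration's Gram matrix.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
(Robustness) The degree-$2T$ code has distance $N-2T\ge2A+D+1$, so both openings are decoded correctly. Within an epoch, the differences $\widehat G^{(t)}-G^{(t)}$ are martingale differences. Thus $\overline G_k$ is the conditional mean of the epoch's average Gram matrix, and lies in $\cG$. By orthogonality and \eqref{eq:star}, we may take $\Gamma=\sqrt2L^2(1+75N\sqrt{K/J})$.

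Since $|c_{k,i}-Qnp_{k,i}|\le1$, we have $\|\by^{(t)}-X\bp_k\|\le2L/Q$. Also $\|X\bp_k-\bmu_\cH\|\le2L$. Hence $\|\by^{(t)}-\bmu_\cH\|^2\le e_\cH(\bp_k,G^{(t)})+12L^2/Q$. Now use \eqref{eq:learner}, the linearity of $e_\cH$ in $G$, and the convexity of $\phi_\cH$.

(Privacy) We use the counting argument of \cite{odlyzko}. Let $r=\lfloor N/10\rfloor$. Suppose the span contains a nonzero vector with at most $r$ nonzero entries. Then some $\bc_k$ agrees, outside a set of $r$ coordinates, with a vector in the span of $\bc_1,\dots,\bc_{k-1}$.

Fix $k$ and this set, and condition on the past. On the other $N-r$ coordinates, the earlier span has dimension less than $K$, so its vectors are determined by fewer than $K$ fixed coordinates. Given the bits in those coordinates, each remaining coordinate of $\bc_k$ takes the required value independently with probability at most $1/2$. A union bound gives failure probability at most
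\[
K\binom Nr2^{-(N-r-K)}\le K2^{(0.47-0.65)N}\le K2^{-N/6}.\qedhere
\]
\end{proof}

\section{Converse Results}\label{sec:converse}

We now examine the roles of commitment, validation and time. In this section $d=1$, and $\cB$ is a uniformly random $A$-subset drawn once. Expectations include this choice, so each resulting bound on the time average holds for some fixed $\cB$.

Call a one-sum protocol \emph{selection-based} if $\E[\by^{(t)}\mid\cF_t,X^{(t)}]=X^{(t)}\bp^{(t)}$, where $\bp^{(t)}$ is a probability vector with entries at most $2/N$ that is determined by the server's earlier observations and coins. This includes OSRA and every one-sum protocol that outputs the average of a selected set.

\begin{theorem}\label{thm:converse}
For each one-sum protocol, there are adversaries with the following properties.
\begin{itemize}
\item (Commitment) If $\bc$ is announced before the updates are chosen, then $\E b^{(t)}\ge\frac{A^2L^2}{243N^2}$ for all $t$, although the honest updates of each iteration are identical.
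\item (Validation) If Byzantine users may share arbitrary field elements, and $qL$ is an integer, then $\E b^{(t)}\ge L^2/2$ for $t\le2^{A-4}$, again with identical honest updates.
\item (Time) If the protocol is selection-based and $0<\vartheta\le1/2$, then $\E b^{(t)}\ge\frac{A^2L^2}{16N^2}$ for $t\le\vartheta^2N/80$, although $\sigma_\cH^2(G^{(t)})\le\vartheta^2L^2$.
\end{itemize}
\end{theorem}

\begin{remark}
In the first two cases, a plaintext server has zero error by taking a majority vote. In the third, fix $A/N$ and $\kappa$, and take $\vartheta$ small. The excess over $\kappa\sigma_\cH^2$ then stays of order $L^2$ for $\Omega(N)$ iterations. So the linear dependence on $N$ of the number of iterations in \eqref{eq:main} is optimal for spectral guarantees and selection-based protocols. We do not claim that the dependence on the target accuracy is optimal.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
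(Commitment) Here $\bc$ is part of $\cF_t$. Let $\delta=AL/(9N)$. In each iteration, draw independent uniform $\mu,\mu'\in\{\pm\delta\}$, and let $k=|\cB\cap\operatorname{supp}\bc|$. The honest users submit $\mu$. If $k<A/4$, so do the others. If $k\ge A/4$, each $i\in\cB$ submits
\[
x_i=\mu+\frac{c_i}{k}(\mu'-\mu)\sum_jc_j .
\]
Then $|x_i|\le\delta+8\delta N/A\le L$, and the opened sum is $\mu'\sum_jc_j$.

In both cases the server sees $\delta\sum_jc_j$ times a fresh uniform sign. Its view, and hence $\bc$, is therefore independent of $\cB$ at all times. Since $\E[A-k]\le A/2$, Markov's inequality gives $\mathbb P[k\ge A/4]\ge1/3$. Conditionally on this event and on the view, $\mu$ is still uniform. The conditional mean of the aggregate is a function of the view, so $\E b^{(t)}\ge\delta^2/3$.

(Validation) The honest users submit a fresh uniform $\mu^{(t)}\in\{\pm L\}$, and the others share independent uniform field elements. Any sum that involves a Byzantine user is uniform and independent of the honest updates. Couple this run with an auxiliary run in which every opened value is independent and uniform. The two agree until a sum avoids $\cB$.

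In the auxiliary run, $\bc$ is independent of $\cB$. So such a sum occurs within $t$ iterations with probability at most $t2^{-A}$. Also, the aggregate of the auxiliary run is independent of $\mu^{(t)}$. Since $|y^{(t)}|\le2L$, the real run has $\E[y^{(t)}\mu^{(t)}]\le4L^2t2^{-A}$. Therefore
\[
\E b^{(t)}\ge L^2-2\E[y^{(t)}\mu^{(t)}]\ge L^2/2 .
\]

(Time) Let $x_i^{(t)}=\frac L2\mathbf 1[i\in\cB]+\vartheta L\,U_i^{(t)}$, where the $U_i^{(t)}$ are independent with density $f(u)=\cos^2(\pi u/2)$ on $[-1,1]$. The updates are valid, and $\sigma^2_\cH\le\vartheta^2L^2$. Since $\int((\sqrt f)')^2=\pi^2/4$, the Hellinger affinity between $f$ and its shift by $a$ satisfies
\[
\int\sqrt{f(u)f(u-a)}\,du\ge1-\pi^2a^2/8 .
\]

Let $\cB$ and $\cB'$ differ by one swap. For a vector $\bc$ with $k\ge N/2$ nonzero entries, the two laws of the opened sum differ by a shift of at most $L$. The same shift results from moving each of the $k$ noise variables by at most $1/(k\vartheta)$. Affinity is multiplicative over independent coordinates and does not decrease under maps. The two laws thus have affinity at least $1-\pi^2/(4N\vartheta^2)$, whatever the history.

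By induction on $t$, the two laws of the server's view up to time $t$ have affinity at least $1-t\pi^2/(4N\vartheta^2)$. For $t\le\vartheta^2N/80$, their total variation distance is therefore at most
\[
\sqrt{t\pi^2/(2N\vartheta^2)}\le1/4 .
\]
The laws of $\cB$ given $i\in\cB$ and given $i\notin\cB$ can be coupled to differ by one swap. Since $0\le p_i^{(t)}\le2/N$, we get $\E[p_i^{(t)}\mid i\in\cB]\ge\E p_i^{(t)}-1/(2N)$. Multiplying by $A/N$ and summing over $i$ gives $\E\sum_{i\in\cB}p_i^{(t)}\ge A/(2N)$.

The current noise has mean zero and is independent of $(\bp^{(t)},\cB)$. Hence $\E[X^{(t)}\bp^{(t)}-\mu_\cH^{(t)}]\ge AL/(4N)$, and Jensen's inequality completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have compared a server that opens one large signed sum per iteration with a server that reads every update. For a fixed Byzantine minority, validated norms and $d\ge N$, the two attain the same convex Lipschitz guarantees on the long-run average squared bias, provided that updates are committed before the sum is chosen. For this criterion, the pairwise distances of BREA can be dropped, while its order of sharing and selection cannot.

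Several questions remain open. Our polynomial-time bounds require order $N^2$ iterations for constant accuracy, where order $N$ suffices for spectral guarantees with unlimited computation. We do not know whether an arbitrary convex guarantee can be inherited from a black-box rule in polynomial time. It would also be useful to extend the equivalence to a server that deviates from the protocol, and to stronger notions of privacy across iterations.

\begin{thebibliography}{99}

\bibitem{bonawitz} K. Bonawitz \emph{et al.}, ``Practical secure aggregation for privacy-preserving machine learning,'' in \emph{ACM CCS}, 2017.

\bibitem{krum} P. Blanchard, E. M. El Mhamdi, R. Guerraoui, and J. Stainer, ``Machine learning with adversaries: Byzantine tolerant gradient descent,'' in \emph{NeurIPS}, 2017.

\bibitem{yin} D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett, ``Byzantine-robust distributed learning: Towards optimal statistical rates,'' in \emph{ICML}, 2018.

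\bibitem{kairouz} P. Kairouz \emph{et al.}, ``Advances and open problems in federated learning,'' arXiv:1912.04977.

\bibitem{brea} J. So, B. G\"uler, and A. S. Avestimehr, ``Byzantine-resilient secure federated learning,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 39, no. 7, 2021; arXiv:2007.11115.

\bibitem{nnm} Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan, ``Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity,'' in \emph{AISTATS}, 2023.

\bibitem{trilemma} Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan, ``On the privacy-robustness-utility trilemma in distributed learning,'' in \emph{ICML}, 2023.

\bibitem{caf} Y. Allouah, R. Guerraoui, and J. Stephan, ``Towards trustworthy federated learning with untrusted participants,'' in \emph{ICML}, 2025.

\bibitem{bucketing} S. P. Karimireddy, L. He, and M. Jaggi, ``Byzantine-robust learning on heterogeneous datasets via bucketing,'' in \emph{ICLR}, 2022.

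\bibitem{alistarh} D. Alistarh, Z. Allen-Zhu, and J. Li, ``Byzantine stochastic gradient descent,'' in \emph{NeurIPS}, 2018.

\bibitem{history} S. P. Karimireddy, L. He, and M. Jaggi, ``Learning from history for Byzantine robust optimization,'' in \emph{ICML}, 2021.

\bibitem{byzsecagg} T. Jahani-Nezhad, M. A. Maddah-Ali, and G. Caire, ``ByzSecAgg: A Byzantine-resistant secure aggregation scheme for federated learning based on coded computing and vector commitment,'' arXiv:2302.09913.

\bibitem{byitfl} Y. Xia, C. Hofmeister, M. Egger, and R. Bitar, ``Byzantine-resilient secure aggregation for federated learning without privacy compromises,'' in \emph{IEEE ITW}, 2024.

\bibitem{egger} M. Egger and R. Bitar, ``Private aggregation for Byzantine-resilient heterogeneous federated learning,'' arXiv:2506.09870.

\bibitem{bgw} M. Ben-Or, S. Goldwasser, and A. Wigderson, ``Completeness theorems for non-cryptographic fault-tolerant distributed computation,'' in \emph{STOC}, 1988.

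\bibitem{radar} ``RADAR: Bounded-leakage robust aggregation for federated learning via post-submission projection sampling,'' arXiv:2612.48257.

\bibitem{share} R. K. Velicheti, D. Xia, and O. Koyejo, ``Secure Byzantine-robust distributed learning via clustering,'' arXiv:2110.02940.

\bibitem{zhu} B. Zhu, L. Wang, Q. Pang, S. Wang, J. Jiao, D. Song, and M. I. Jordan, ``Byzantine-robust federated learning with optimal statistical rates and privacy guarantees,'' arXiv:2205.11765.

\bibitem{fedgt} M. Xhemrishi, J. \"Ostman, A. Wachter-Zeh, and A. Graell i Amat, ``FedGT: Identification of malicious clients in federated learning with secure aggregation,'' arXiv:2305.05506.

\bibitem{rfa} K. Pillutla, S. M. Kakade, and Z. Harchaoui, ``Robust aggregation for federated learning,'' \emph{IEEE Trans. Signal Process.}, vol. 70, 2022.

\bibitem{pejo} B. Pej\'o and G. Bicz\'ok, ``Quality inference in federated learning with secure aggregation,'' \emph{IEEE Trans. Big Data}, vol. 9, 2023.

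\bibitem{eiffel} A. Roy Chowdhury, C. Guo, S. Jha, and L. van der Maaten, ``EIFFeL: Ensuring integrity for federated learning,'' in \emph{ACM CCS}, 2022.

\bibitem{rofl} H. Lycklama, L. Burkhalter, A. Viand, N. K\"uchler, and A. Hithnawi, ``RoFL: Robustness of secure federated learning,'' in \emph{IEEE S\&P}, 2023.

\bibitem{acorn} J. Bell \emph{et al.}, ``ACORN: Input validation for secure aggregation,'' in \emph{USENIX Security}, 2023.

\bibitem{blackwell} D. Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific J. Math.}, vol. 6, 1956.

\bibitem{lee} D. Lee, G. Noarov, M. Pai, and A. Roth, ``Online minimax multiobjective optimization: Multicalibeating and other applications,'' in \emph{NeurIPS}, 2022.

\bibitem{catoni} O. Catoni, ``Challenging the empirical mean and empirical variance: A deviation study,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 48, 2012.

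\bibitem{banditpca} W. Kot{\l}owski and G. Neu, ``Bandit principal component analysis,'' in \emph{COLT}, 2019.

\bibitem{bernstein} A. Bernstein and N. Shimkin, ``Response-based approachability with applications to generalized no-regret problems,'' \emph{J. Mach. Learn. Res.}, vol. 16, 2015.

\bibitem{hazankale} E. Hazan and S. Kale, ``Computational equivalence of fixed points and no regret algorithms, and convergence to equilibria,'' in \emph{NeurIPS}, 2007.

\bibitem{hopkinsli} S. B. Hopkins and J. Li, ``Mixture models, robustness, and sum of squares proofs,'' in \emph{STOC}, 2018.

\bibitem{kss} P. K. Kothari, J. Steinhardt, and D. Steurer, ``Robust moment estimation and improved clustering via sum of squares,'' in \emph{STOC}, 2018.

\bibitem{pedersen} T. P. Pedersen, ``Non-interactive and information-theoretic secure verifiable secret sharing,'' in \emph{CRYPTO}, 1991.

\bibitem{srinivasan} A. Srinivasan, ``Distributions on level-sets with applications to approximation algorithms,'' in \emph{FOCS}, 2001.

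\bibitem{odonnell} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge Univ. Press, 2014.

\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.

\bibitem{multi} J. So, R. E. Ali, B. G\"uler, J. Jiao, and A. S. Avestimehr, ``Securing secure aggregation: Mitigating multi-round privacy leakage in federated learning,'' in \emph{AAAI}, 2023.

\bibitem{zinkevich} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{ICML}, 2003.

\bibitem{odlyzko} A. M. Odlyzko, ``On subspaces spanned by random selections of $\pm1$ vectors,'' \emph{J. Combin. Theory Ser. A}, vol. 47, 1988.

\end{thebibliography}
\end{document}
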